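\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PN}{\mathcal{P}_\perp}
\newcommand{\So}{S^{\circ}}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[ADMM for nonconvex robust PCA]{Global Recovery by an Extended ADMM for Nonconvex Robust PCA with Dense Symmetric Outliers}
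\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a global recovery theorem for the Alternating Direction Method of Multipliers (ADMM) with cycle order $1\to3\to2\to3$ on the Schatten-$1/2$ model of robust principal component analysis. Let an $n\times n$ matrix, with $n$ large, have rank, incoherence and condition number at most $n^c$, where $c>0$ is a small absolute constant. Corrupt it by i.i.d.\ symmetric outliers that occur with probability up to $1-n^{-c}$ and whose law satisfies a scale-free smoothness condition; every Gaussian scale mixture qualifies. Started at zero, with fixed parameters in a stated range, the method converges to the true decomposition with high probability when the data fit is imposed as a constraint. For a sufficiently large finite fitting weight $\omega$, the limiting error is $O(1/\omega)$. We also show that on this model the iterates are bounded for all parameters and for both orders $1\to3\to2\to3$ and $2\to3\to1\to3$. Hence the difference between the two orders on this model is not a matter of boundedness, as had been conjectured.
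\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This paper concerns the nonconvex model of Robust Principal Component Analysis (RPCA)
\begin{equation}\label{equ:rpca}
\begin{aligned}
\min_{X,Y,Z\in\R^{n\times n}}\;&\Phi(X)+\rho\|Y\|_1+\frac{\omega}{2}\|Z-M\|_F^2\\
\mathrm{s.t.}\qquad&X+Y-Z=0,
\end{aligned}
\end{equation}
where $\Phi(X):=\sum_i\sigma_i(X)^{1/2}$ and $\|Y\|_1:=\sum_{i,j}|Y_{ij}|$. The observation is $M=L+S$, where $L$ has low rank and $S$ holds the outliers. The aim is to recover $L$ and $S$. We allow $\omega=\infty$, which imposes $Z=M$.

With a penalty $\beta>0$ and a multiplier $\Lambda$, the augmented Lagrangian $\mathcal{L}_\beta$ is the objective of \eqref{equ:rpca} plus $-\langle\Lambda,X+Y-Z\rangle+\frac\beta2\|X+Y-Z\|_F^2$. The extended method ADMMn of Liu \cite{Liu}, which uses the cycle order $1\to3\to2\to3$ of Sun, Toh and Yang \cite{STY}, reads
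\begin{equation}\label{equ:admm}
\left\{\begin{aligned}
&X^{k+1}\in\argmin_X\mathcal{L}_\beta(X,Y^k,Z^k,\Lambda^k),\\
&Z^{k+\frac12}=\argmin_Z\mathcal{L}_\beta(X^{k+1},Y^k,Z,\Lambda^k),\\
&Y^{k+1}=\argmin_Y\mathcal{L}_\beta(X^{k+1},Y,Z^{k+\frac12},\Lambda^k),\\
&Z^{k+1}=\argmin_Z\mathcal{L}_\beta(X^{k+1},Y^{k+1},Z,\Lambda^k),\\
&\Lambda^{k+1}=\Lambda^k-\beta(X^{k+1}+Y^{k+1}-Z^{k+1}).
\end{aligned}\right.
\end{equation}
For $\omega=\infty$ both $Z$-steps return $M$, and \eqref{equ:admm} becomes a 2-block ADMM with two nonsmooth blocks.

Model \eqref{equ:rpca} is a standard test problem for nonconvex ADMM \cite{WCX,Liu}. The general theory \cite{WCX,WYZ,Liu} uses a descent inequality and the Kurdyka--{\L}ojasiewicz property to prove convergence to a critical point. It does not say which critical point is reached. This matters here, because $\Phi$ has infinite slope at zero and \eqref{equ:rpca} always has a critical point with $X=0$. The theory also needs a large penalty. The condition in \cite{Liu} forces $\beta>3\omega$, whereas accurate recovery needs a large $\omega$, and the experiments there take $\beta=3.11$ and $\omega=10^3$. Liu further observed that exchanging $X$ and $Y$ in the cycle improves the results, and conjectured that the exchanged order is more likely to keep the iterates bounded.

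Recovery theorems are known for other approaches to RPCA. Convex Principal Component Pursuit (PCP) corrects a constant fraction of randomly placed outliers \cite{CLMW}, and any fixed fraction below one when their signs are random \cite{GWLCM}. Nonconvex methods have much smaller proven tolerances. For rank $r$ and incoherence $\mu$, Netrapalli et al.\ \cite{AltProj} allow a fraction $O(1/(\mu r))$ of adversarial outliers in each row and column, and the guarantees in \cite{YPCC,CCW} are no larger. The analysis of Chen et al.\ \cite{CFMY} assumes random positions and signs, but still needs a fraction of at most this order. Fattahi and Sojoudi \cite{FS} allow a constant fraction in a landscape result for nonnegative matrices of rank one. Gong, Lai and Ma \cite{GLM} study optimality of the ground truth for the factorized $\ell_1$ loss. We know of no earlier global exact recovery theorem for a nonconvex RPCA method in which the outlier fraction stays constant as the rank grows.

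We prove such a theorem for \eqref{equ:admm} itself, and the fraction may tend to one. The method starts at zero, is not given the rank, and keeps its parameters fixed. The contributions are the following.

(1) Suppose that the rank, incoherence and condition number of $L$ are at most a small power $n^c$. Let the outliers be i.i.d.\ and symmetric, with a smooth law of arbitrary scale, and let them occur with probability up to $1-n^{-c}$. For $\rho$ and $\beta$ as in Assumption \ref{ass:main} and $\omega=\infty$, we show that $(X^k,Y^k)\to(L,S)$ with high probability. The error in $X^k$ is $O(1/k)$ and eventually decays linearly. For all sufficiently large finite $\omega$ the same bound holds for all time, up to $O(1/\omega)$. A small adversarial set of further outliers is allowed (Theorem \ref{thm:main}).

(2) On \eqref{equ:rpca}, both cycle orders generate bounded sequences for all data, parameters and starting points (Proposition \ref{pro:bound}). So the conjectured explanation does not apply to ADMMn on this model. For $\omega=\infty$ we exhibit a different mechanism: the block that first absorbs the data can keep it forever (Proposition \ref{pro:swap}).

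The result has limits. The constant $c$ is small and not optimized, and PCP allows much larger ranks. The parameter range depends on the smallest nonzero singular value of $L$ and does not contain the values used in the experiments of \cite{Liu}. The required size of a finite $\omega$ depends on the instance.

The proof uses no descent function. We show that the scaled multiplier is essentially a clipped running sum of $M-X^k$. Averaging over the outliers reduces its dynamics to a stable scalar recursion. The remaining drift is quadratic in the error, so it is summable once the error decays like $1/k$. Some of these ideas have precedents. Linear growth of a dual variable up to a threshold underlies the ``kicking'' of \cite{OMDY}. Clipping is the usual way to average symmetric gross noise \cite{Huber}. With constant coefficients, our scalar recursion is the Douglas--Rachford iteration for two subspaces \cite{BBNPW}.

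Section \ref{sec:2} fixes notation and states the tools we need. Section \ref{sec:3} contains the recovery theorem and the comparison of the two orders. Section \ref{sec:4} treats Gaussian test problems, and Section \ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

\textbf{Notations.} Throughout, $n\ge8$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, Frobenius and largest-entry norms, $A_i$ for the $i$-th row, and $\odot$ for the entrywise product. The normalized norms
\[
\|A\|_s:=\|A\|/n,\qquad \|A\|_f:=\|A\|_F/n
\]
satisfy $\|A\|_s\le\|A\|_f\le\|A\|_\infty$. A set of positions is \emph{$\delta$-sparse} if it has at most $\delta n$ elements in each row and each column. A matrix is $\delta$-sparse if its support is. Such a matrix satisfies $\|A\|_s\le\delta\|A\|_\infty$.

Let $L=U\Sigma V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The projections onto the tangent space $T$ at $L$ and onto its complement are
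\[
\PT A:=AVV^\top+UU^\top A-UU^\top AVV^\top,\qquad \PN A:=A-\PT A.
\]

\begin{definition}\label{def:thr}
The two thresholds of the method are
\[
\eta:=\rho/\beta,\qquad t:=\tfrac32\beta^{-2/3}.
\]
Let $\clip$ be the entrywise projection onto $[-\eta,\eta]$, let $\soft(A):=A-\clip(A)$, and let $\cH$ be any selection of the proximal map of $\Phi/\beta$.
\end{definition}

The map $\cH$ applies the half thresholding function $\pi$ of \cite{XCXZ} to the singular values. Here $\pi(\sigma)=0$ for $\sigma<t$. For $\sigma>t$, $\pi(\sigma)$ is the larger root $x$ of $x+1/(2\beta\sqrt x)=\sigma$, and at $\sigma=t$ both values are allowed. It follows that $\|W-\cH(W)\|\le t$ and
\begin{equation}\label{equ:pi}
|\pi(\sigma)/\sigma-1|+|\pi'(\sigma)-1|\le(t/\sigma)^{3/2}\qquad(\sigma>t).
\end{equation}

\begin{prop}[Matrix perturbation, \cite{Bhatia,Wedin}]\label{pro:pert}
\leavevmode
\begin{enumerate}
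\item Let $\varphi$ be $C^1$ near the spectrum $\{\lambda_i\}$ of a symmetric matrix $A$. Then the matrix function $\varphi$ is $C^1$ near $A$. In an eigenbasis of $A$, its derivative multiplies the $(i,j)$ entry by $(\varphi(\lambda_i)-\varphi(\lambda_j))/(\lambda_i-\lambda_j)$, read as $\varphi'(\lambda_i)$ if $\lambda_i=\lambda_j$.
\item Let $\rank A=r$ and $\|\Delta\|\le\sigma_r(A)/4$. The projectors onto the leading $r$ left singular vectors of $A$ and $A+\Delta$ differ by at most $2\|\Delta\|/\sigma_r(A)$ in norm. The same holds on the right.
\end{enumerate}
\end{prop}

\begin{prop}[Concentration, \cite{Tropp,Hoeffding,Massart}]\label{pro:conc}
There is an absolute constant $C$ such that each of the following holds with probability at least $1-n^{-30}$. In the first two, $Q\in\R^{n\times n}$ has independent centered entries in $[-1,1]$.
\begin{enumerate}
\item $\|Q\|\le C\sqrt{n\log n}$.
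\item For a fixed vector $v$ and a fixed $i$, $|(Qv)_i|\le C\|v\|\sqrt{\log n}$.
\item For $n$ i.i.d.\ real random variables, the empirical frequency of every interval is within $C\sqrt{\log n/n}$ of its probability.
\end{enumerate}
\end{prop}

\section{Convergence analysis}\label{sec:3}

The recovery theorem rests on the following hypotheses.

\begin{assumption}\label{ass:main}
Let $q_0$ be a sufficiently large absolute constant, and let $M=L+S$.
\begin{enumerate}
\item[(a1)] $L$ is a fixed matrix of rank $r\ge1$ with $\|U_i\|^2,\|V_i\|^2\le\mu r/n$ for all $i$. Put $\kappa:=\sigma_1/\sigma_r$.
\item[(a2)] $\So$ has i.i.d.\ entries with a symmetric law. The tail $h(x):=\mathbb{P}(|\So_{11}|>x)$ satisfies $h(0)\le\alpha<1$ and is $C^2$ on $(0,\infty)$. For some $\ell\ge1$ and all $x>0$, $x|h'(x)|\le\ell$ and $x^2|h''(x)|\le\ell$.
\item[(a3)] With $D:=\mu r\kappa\ell\log n/(1-\alpha)$ and $K:=n\eta/\sigma_r$,
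\[
D^{q_0}\le K\le n^{1/8},\qquad K^{-1.8}\le t/\sigma_r\le K^{-1.7}.
\]
\item[(a4)] $S-\So$ is $K^{-4}$-sparse. It is otherwise arbitrary and may depend on $\So$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Condition (a2) is invariant under scaling and is preserved by mixing. It holds with $\ell=1$ if an entry is zero with probability $1-\alpha$ and is otherwise drawn from a scale mixture of centered Gaussians. This covers Gaussian, Laplace, Student and Cauchy outliers of any magnitude.

Let $c:=1/(60q_0)$. If $r,\mu,\kappa,\ell,(1-\alpha)^{-1}\le n^c$ and $n$ is large, then every $K\in[n^{1/10},n^{1/8}]$ is admissible in (a3). Any positive pair $(\eta,t)$ comes from a unique pair $(\rho,\beta)$.
\end{remark}

We first eliminate $Z$. Put $\gamma:=\beta/(\beta+\omega)\in[0,1)$, $\bg:=1-\gamma$ and $G^k:=\Lambda^k/(\beta\bg)$. Each $Z$-step returns $\bg M+\gamma(X+Y-\Lambda/\beta)$. Hence, for $k\ge1$, we have $Z^k=M-\gamma G^k$ and
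\begin{equation}\label{equ:red}
\left\{\begin{aligned}
&Y^k=\soft\big(\bg(M+\bg G^{k-1}-X^k)+\gamma Y^{k-1}\big),\\
&G^k=\bg G^{k-1}+M-X^k-Y^k,\\
&X^{k+1}=\cH(W^{k+1}),\qquad W^{k+1}:=M+(1-2\gamma)G^k-Y^k.
\end{aligned}\right.
\end{equation}
The \emph{zero start} $X^0=Y^0=Z^0=\Lambda^0=0$ gives $X^1=0$. Define the error and its discounted sum by
\[
E^k:=X^k-L,\qquad C^k:=\bg C^{k-1}+E^k,\qquad C^0:=0.
\]
Let $s_{\min}$ be the smallest nonzero $|S_{ij}|$, with $s_{\min}=\infty$ if $S=0$, and put
\[
k_*:=\big\lceil\max\{K,\,2\eta/s_{\min}\}\big\rceil+4.
\]

\textbf{Conventions.} These apply to Lemmas \ref{lem:lin}--\ref{lem:mult} and to the proof of Theorem \ref{thm:main}. Iteration \eqref{equ:red} is homogeneous in $(M,\eta,t)$, so we rescale to $\sigma_r=n$. Then $\eta=K$, $n^{-1/2}\le\eta^{-4}$, and $\tau:=t/n$ lies in $[\eta^{-1.8},\eta^{-1.7}]$.

We write $x\lesssim y$ if $x\le D^qy$ for an absolute constant $q$ that depends on neither $q_0$ nor the iteration index. Since $D\ge2$, this absorbs numerical constants. We take $q_0$ large compared with the finitely many exponents $q$ that occur, so that a factor $\eta^{-0.1}$ outweighs any hidden factor. For example, $\|L\|_\infty\lesssim1$, and
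\[
\theta:=1-(1-\alpha)/4\quad\text{satisfies}\quad\theta^k\lesssim k^{-10}\quad(k\ge1).
\]
The symbol $O_*(\gamma)$ denotes a term of size at most $\gamma$ times a constant that depends only on the instance, and not on $\gamma$ or the iteration index. We take $\gamma$ small in terms of the instance. For $\omega=\infty$ all such terms vanish.

We use two more norms,
\[
\|A\|_w:=\|A\|_\infty+\eta^{1.1}\|A\|_f,\qquad \|A\|_d:=\|A\|_s+\|\PT A\|_\infty .
\]
By (a1) and $\rank\PT A\le2r$,
\begin{equation}\label{equ:PT}
\begin{aligned}
\|\PT A\|_\infty&\lesssim n^{-1/2}\max_i\big(\|(AV)_i\|+\|(A^\top U)_i\|\big)+\|A\|_s,\\
\|\PT A\|_f&\lesssim\|A\|_s.
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{equ:basic}
\begin{gathered}
\|\PT A\|_w\lesssim\|A\|_w,\qquad \|\PT A\|_w\lesssim\eta^{1.1}\|A\|_d,\\
\|A\|_d\lesssim\delta\|A\|_\infty\quad\text{if $A$ is $\delta$-sparse.}
\end{gathered}
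\end{equation}

Four lemmas prepare the main theorem. The first describes the $X$-step.

\begin{lemma}[Linearization]\label{lem:lin}
Let $a\in[(1-\alpha)/2,2]$.
\begin{enumerate}
\item If $\|W-aL\|_s\le\tau/2$, then $\cH(W)$ has rank $r$ and $\cH$ is $C^1$ near $W$. With $\nu:=\|W-aL\|_s+\tau^{3/2}$, every $\Delta$ satisfies
\[
\|\PT(\cH'(W)[\Delta]-\Delta)\|_w\lesssim\nu\|\Delta\|_\infty+(1+\|W\|_\infty)\|\Delta\|_s.
\]
\item $\|\cH(aL)-aL\|_w\lesssim\eta^{-1.45}$.
\item If $\rank X\le r$ and $A:=\PT(X-aL)$ satisfies $\|A\|_w\le1$, then $\|\PN X\|_w\lesssim\|A\|_w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Weyl's inequality, $r$ singular values of $W$ are at least $an/2>t$, and the others are at most $n\|W-aL\|_s\le t/2$. Call them large and small. This gives the rank.

Extend $\pi$ to an odd function, and apply Proposition \ref{pro:pert}(1) to the symmetric matrix $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, whose eigenvalues are $\pm\sigma_i(W)$. The divided difference of $\pi$ vanishes on a pair of small eigenvalues. By \eqref{equ:pi}, it differs from $1$ by $\lesssim\nu$ on every other pair. Let $\mathcal{P}'$ be the tangent projection defined by the leading $r$ singular vectors of $W$. Then
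\[
\|\cH'(W)[\Delta]-\mathcal{P}'\Delta\|_F\lesssim\nu\|\mathcal{P}'\Delta\|_F\lesssim\nu\|\Delta\|.
\]
By Proposition \ref{pro:pert}(2), the matrix $N:=\cH'(W)[\Delta]-\PT\Delta$ therefore satisfies $\|N\|_s\lesssim\nu\|\Delta\|_s$.

To bound the rows of $N$, write $\cH(W)=WJ(W)$. Here
\[
J(W):=\sum_{i\le r}\frac{\pi(\sigma_i(W))}{\sigma_i(W)}v_iv_i^\top,
\]
and the $v_i$ are the right singular vectors of $W$. As above, $\|J(W)-VV^\top\|\lesssim\nu$. The matrix $J(W)$ is a diagonal block of the function $\pi(x)/x$ applied to the same symmetric matrix. The divided differences of this function are $\lesssim1/n$ in modulus and vanish on pairs of small eigenvalues. Thus $\|J'(W)[\Delta]\|\lesssim\|\Delta\|_s$. From
\[
N=\Delta\big(J(W)-VV^\top\big)+WJ'(W)[\Delta]-UU^\top\Delta(I-VV^\top)
\]
we obtain $n^{-1/2}\|N_i\|\lesssim\nu\|\Delta\|_\infty+(1+\|W\|_\infty)\|\Delta\|_s$. Transposition gives the same bound for the columns. Now apply \eqref{equ:PT}, noting that $\eta^{1.1}\nu\le1$.

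(2) By \eqref{equ:pi}, $\cH(aL)-aL=U\Sigma'V^\top$ with $\|\Sigma'\|\lesssim n\tau^{3/2}$. Its entries are therefore $\lesssim\tau^{3/2}\le\eta^{-2.55}$ in modulus.

(3) Since $\|A\|_s\le\eta^{-1.1}$, the matrix $U^\top XV=a\Sigma+U^\top AV$ has an inverse of norm $\lesssim1/n$. Its Schur complement in $X$ vanishes, because $\rank X\le r$. Hence
\[
\PN X=(I-UU^\top)AV\,(U^\top XV)^{-1}\,U^\top A(I-VV^\top).
\]
The rows of the left factor and the columns of the right factor have norm $\lesssim\sqrt n\|A\|_\infty$. So $\|\PN X\|_\infty\lesssim\|A\|_\infty^2$ and $\|\PN X\|_f\lesssim\|A\|_f^2$.
\end{proof}

Put $p_k:=h(\eta/k)$ for $k\ge1$ and $p_0=p_{-1}:=0$. This sequence is nondecreasing and bounded by $\alpha$. Define
\begin{equation}\label{equ:scalar}
c_0:=0,\quad c_1:=-1,\quad c_{k+1}:=2p_kc_k-p_{k-1}c_{k-1},\quad a_k:=1+c_k-c_{k-1}.
\end{equation}
We will show that $C^k$ stays close to $c_kL$, and that $X^k$ stays close to $a_kL$.

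\begin{lemma}[Stability]\label{lem:stab}
We have $|c_k|\lesssim\theta^k$, and $a_k\in[(1-\alpha)/2,2]$ for $k\ge2$. Moreover, let $x_{-1}=x_0=0$, and let $x_1,\dots,x_k$ be vectors of a normed space with
\[
\|x_j-2p_{j-1}x_{j-1}+p_{j-2}x_{j-2}\|\le g\,(\|x_{j-1}\|+\|x_{j-2}\|)+\varepsilon_j\qquad(1\le j\le k),
\]
where $\varepsilon_j\ge0$ and $0\le g\le(1-\alpha)^{3/2}/22$. Then
\[
\|x_k\|\le2(1-\alpha)^{-1/2}\sum_{j=1}^k\theta^{k-j}\varepsilon_j .
\]
\end{lemma}

\begin{proof}
Consider one scalar step $z_{i+1}=2p_iz_i-p_{i-1}z_{i-1}$, and put
\[
\mathcal{E}_i:=p_{i-1}(z_i-z_{i-1})^2+(1-p_{i-1})z_i^2,\qquad y:=p_{i-1}(z_i-z_{i-1})+(p_i-p_{i-1})z_i .
\]
Then $z_{i+1}=y+p_iz_i$ and $z_{i+1}-z_i=y-(1-p_i)z_i$. The weights $p_{i-1}$, $p_i-p_{i-1}$ and $1-p_i$ are nonnegative and sum to one. The Cauchy--Schwarz inequality gives
\begin{equation}\label{equ:energy}
\mathcal{E}_{i+1}=y^2+p_i(1-p_i)z_i^2\le p_i\mathcal{E}_i,\qquad (z_{i+1}-z_i)^2\le\mathcal{E}_i .
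\end{equation}
If $z_{j-1}=0$ and $|z_j|=1$, then $\mathcal{E}_j=1$, and so
\begin{equation}\label{equ:green}
|z_i|\le(1-\alpha)^{-1/2}\alpha^{(i-j)/2}\qquad(i\ge j).
\end{equation}
Since $\theta-\sqrt\alpha\ge(1-\alpha)/4$, this bounds $c_k$. Also $a_2=2(1-p_1)$, while \eqref{equ:energy} gives $|a_k-1|\le\sqrt\alpha$ for $k\ge3$.

For the last claim, put $s_i:=\sum_{j\le i}\theta^{i-j}\varepsilon_j$, so that $s_i\le\theta^{i-k}s_k$ for $i\le k$. Superposition, \eqref{equ:green} and induction on $k$ yield
\begin{align*}
(1-\alpha)^{1/2}\|x_k\|&\le s_k+4g(1-\alpha)^{-1/2}\theta^{-2}s_k\sum_{i\ge0}(\sqrt\alpha/\theta)^i\\
&\le\big(1+22g(1-\alpha)^{-3/2}\big)s_k\le2s_k.\qedhere
\end{align*}
\end{proof}

The next lemma contains all the probability in the proof. For $x\ge0$, let $O_x$ be the indicator matrix of $\{(i,j):|\So_{ij}|>x\}$.

\begin{lemma}[Averaging]\label{lem:avg}
With probability at least $1-n^{-10}$, the following hold simultaneously for all $k\ge1$.
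\begin{enumerate}
\item For all $0<x\le y$, the set $\{(i,j):x\le|\So_{ij}|\le y\}$ is $\delta$-sparse with $\delta\lesssim\log(y/x)+\eta^{-4}$.
\item We have
\begin{align*}
\|\clip(k\So)-\clip((k-1)\So)\|_d&\lesssim\eta^{-3}/k,\\
\|\clip(k\So-c_kL)+(1-p_k)c_kL\|_d&\lesssim\eta^{-3}+\eta^{-2}\theta^k.
\end{align*}
\item Let $\Gamma$ have entries in $[0,1]$, and let $\Gamma-O_{\eta/k}$ be $\delta$-sparse, with $\delta\le1$. Then every $A$ satisfies
\[
\|\PT(\Gamma\odot A)-p_k\PT A\|_w\lesssim(\eta^{-1}+\sqrt\delta)\|\PT A\|_w+\|\PN A\|_w .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ have independent centered entries in $[-1,1]$. By Proposition \ref{pro:conc} and (a1), with probability at least $1-n^{-20}$ we have, for all $i$,
\begin{equation}\label{equ:Q}
\|Q\|\lesssim\sqrt n,\qquad\|(QV)_i\|\lesssim1,\qquad\Big\|\sum_jQ_{ij}V_j^\top V_j\Big\|\lesssim n^{-1/2},
\end{equation}
together with the same bounds for $Q^\top$ and $U$. By \eqref{equ:PT}, these imply $\|Q\|_d\lesssim\eta^{-4}$. We use this for $O(n^2)$ matrices and take a union bound.

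(1) Apply Proposition \ref{pro:conc}(3) to the absolute values in each row and column of $\So$. By (a2), $h(x)-h(y)\le\ell\log(y/x)$.

(2) Condition on the absolute values of the entries of $\So$. The matrices $\Xi_x:=\sign(\So)\odot O_x$ then have independent centered entries, and at most $n^2+1$ of them are distinct. So $\|\Xi_x\|_d\lesssim\eta^{-4}$ for all $x$. The identity
\[
\clip(k\So)=k\int_0^{\eta/k}\Xi_x\,dx
\]
gives $\|\clip(k\So)\|_d\lesssim\eta^{-3}$. It also writes $\clip(k\So)-\clip((k-1)\So)$ as an integral of $\Xi_x$ with total absolute weight at most $2\eta/k$. This proves the first bound.

For the second, put $\Psi:=\clip(k\So-c_kL)+c_kL-\clip(k\So)$. Its entries are independent, and
\[
\Psi_{ij}=\int_0^{c_kL_{ij}}\mathbf{1}\{|k\So_{ij}-y|>\eta\}\,dy,\qquad\|\Psi\|_\infty\le\|c_kL\|_\infty\lesssim\theta^k .
\]
For $|y|\le\eta/2$, symmetry gives
\[
\mathbb{P}(|k\So_{ij}-y|>\eta)=\tfrac12h\big((\eta+y)/k\big)+\tfrac12h\big((\eta-y)/k\big).
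\]
By (a2), this differs from $p_k$ by at most $2\ell y^2/\eta^2$. Thus $\|\mathbb{E}\Psi-p_kc_kL\|_d\lesssim\eta^{-2}\theta^k$. Finally, $\|\Psi-\mathbb{E}\Psi\|_d\lesssim\eta^{-4}$. For $k\le n$ this follows from \eqref{equ:Q}, and for $k>n$ from $\theta^k\lesssim1/n$.

(3) Put $Q_x:=O_x-\mathbb{E}O_x$. Choose at most $n+1$ grid points such that every $x\ge0$ has a grid point $x'\le x$ with $h(x')-h(x)\le1/n$. We may assume \eqref{equ:Q} for each $Q_{x'}$. By Proposition \ref{pro:conc}(3), $O_{x'}-O_x$ has $\lesssim\sqrt n$ nonzero entries in each row and column. Hence \eqref{equ:Q} holds for every $Q_x$.

By \eqref{equ:basic}, the component $\PN A$ contributes $\lesssim\|\PN A\|_w$. So assume $A\in T$, and write
\[
A=FV^\top+U\widetilde F^\top,\qquad F:=AV,\qquad\widetilde F:=(I-VV^\top)A^\top U.
\]
The rows of $F$ and $\widetilde F$ have norm $\lesssim\sqrt n\|A\|_\infty$, and both matrices have Frobenius norm at most $\|A\|_F$.

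Let $Q:=Q_{\eta/k}$. For vectors $x,y$ we have $\|Q\odot xy^\top\|\le\|x\|_\infty\|y\|_\infty\|Q\|$. Therefore $\|Q\odot A\|_s\lesssim n^{-1/2}\|A\|_\infty$. Moreover,
\[
\|((Q\odot A)V)_i\|\le\Big\|F_i\sum_jQ_{ij}V_j^\top V_j\Big\|+\|U_i\|\,\|\widetilde F\|_F\lesssim\|A\|_\infty+\sqrt n\|A\|_f,
\]
and the rows of $(Q\odot A)^\top U$ obey the same bound. By \eqref{equ:PT},
\[
\|\PT(Q\odot A)\|_w\lesssim\eta^{1.1}n^{-1/2}\|A\|_\infty+\|A\|_f\lesssim\eta^{-1}\|A\|_w.
\]
It remains to treat $N:=\Gamma-O_{\eta/k}$. By \eqref{equ:basic}, $\|\PT(N\odot A)\|_\infty\lesssim\delta\|A\|_\infty$. Summing $N\odot FV^\top$ by rows and $N\odot U\widetilde F^\top$ by columns gives $\|N\odot A\|_F\le2\sqrt{\delta\mu r}\,\|A\|_F$.
\end{proof}

The fourth lemma shows that an outlier is never lost after it has been detected. This gives a closed formula for the multiplier.

\begin{lemma}[Multiplier formula]\label{lem:mult}
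Use the zero start, and suppose that
\[
\|C^j\|_\infty\le\eta/2,\qquad\|E^j\|_\infty\le\eta/(8j)+\gamma^{2/3}\qquad(1\le j\le k).
\]
If $\gamma$ is small enough, independently of $k$, then for all $j\le k$,
\begin{equation}\label{equ:mult}
G^j=\clip(jS-C^j)+O_*(\gamma),\qquad\supp Y^j\subseteq\supp S.
\end{equation}
For $k_*\le j\le k$, also $\sign Y^j=\sign S$ and $\|Y^j-S\|_\infty\le\|E^j\|_\infty+O_*(\gamma)$.
\end{lemma}

\begin{proof}
Fix a position and regard all matrices as scalars. By symmetry, assume $S\ge0$. With $v^j:=\bg G^{j-1}+S-E^j$, \eqref{equ:red} reads
\[
Y^j=\soft(\bg v^j+\gamma Y^{j-1}),\qquad G^j=v^j-Y^j.
\]
Let $j_0$ be the first index $j\le k$ with $Y^j\ne0$, and let $j_0=\infty$ if there is none.

For $j\le j_0$ we have $|\bg G^{j-1}|\le\eta$ and $v^j=m_jS-C^j$, where $m_j:=\sum_{i=0}^{j-1}\bg^{\,i}$. Thus
\[
G^j=\clip(\bg v^j)+\gamma v^j=\clip(m_jS-C^j)+O_*(\gamma).
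\]
If $S=0$, then $|v^j|\le\eta/2$, so $j_0=\infty$ and we are done. Let $S>0$. For small $\gamma$, the quantity $\bg(m_jS-\eta/2)$ exceeds $\eta$ at $j=\lceil2\eta/S\rceil$. So all indices $j\le\min\{j_0,k\}$ are at most $\lceil2\eta/S\rceil<k_*$. For them $m_j=j+O_*(\gamma)$, which proves \eqref{equ:mult} up to $j_0$.

Now let $j_0\le k$. Since $v^{j_0}\ge-\eta/2$, we have $Y^{j_0}>0$ and $j_0S-C^{j_0}>\eta$. Hence $S>\eta/(2j_0)$, and for small $\gamma$ we get $|E^j|\le S/3$ for all $j\ge j_0$. In particular, $Y^{j_0}\le v^{j_0}-\eta\le2S$. Whenever $Y^j>0$, the update gives
\[
\bg G^j=\eta+\gamma(Y^j-Y^{j-1}).
\]
If moreover $Y^{j-1},Y^j\in[0,2S]$, the next argument of $\soft$ is $\eta+S-E^{j+1}+O_*(\gamma)$. By induction, for $j>j_0$,
\[
Y^j=S-E^j+O_*(\gamma)\in(0,2S],\qquad G^j=\eta+O_*(\gamma).
\]
Finally, $jS-C^j$ stays above $\eta$, because its increments $S-E^j+\gamma C^{j-1}$ are positive. This proves the remaining claims.
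\end{proof}

We can now prove the main result, which is stated in the original units.

\begin{theorem}[Global recovery]\label{thm:main}
Suppose that (a1)--(a3) hold. With probability at least $1-n^{-10}$ over $\So$, the following is true for every $S$ satisfying (a4). There is a finite $\omega_0$, depending on the instance and on $\rho$ and $\beta$, such that for each $\omega\in[\omega_0,\infty]$ the iterates of \eqref{equ:admm} from the zero start have these properties.
\begin{enumerate}
\item For all $k\ge2$, $\rank X^k=r$ and $\supp Y^k\subseteq\supp S$.
\item For all $k>\lceil K\rceil$,
\[
\|X^k-L\|_\infty\le\frac{\sigma_r}{nk}\exp\Big(-\frac{1-\alpha}{8}\max\{k-k_*,0\}\Big)+\frac{\omega_0}{\omega}.
\]
\item For all $k\ge k_*$, $\sign Y^k=\sign S$ and $\|Y^k-S\|_\infty\le\|X^k-L\|_\infty+\omega_0/\omega$.
\end{enumerate}
In particular, if $\omega=\infty$, then $(X^k,Y^k)$ converges R-linearly to $(L,S)$.
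\end{theorem}

\begin{proof}
Rescale as above and work on the event of Lemma \ref{lem:avg}. Put
\[
k_1:=\lceil\eta\rceil,\qquad B^j:=C^j-c_jL,\qquad b_j:=\eta^{-0.8}\theta^j+\eta^{-1.3}.
\]
Note that $b_j\le b_{j-1}\le2b_j$. We prove by induction on $k$ that
\begin{align}
\|B^j\|_w&\le b_j&&(0\le j\le k),\label{equ:I}\\
\|E^j\|_w&\le\eta^{-0.1}/j+\gamma^{2/3}&&(k_1<j\le k).\label{equ:II}
\end{align}
Both hold for $k=1$, because $B^0=B^1=0$. Assume them for some $k\ge1$. From \eqref{equ:I} and Lemma \ref{lem:stab} we get, for $j\le k$,
\begin{equation}\label{equ:C}
\|C^j\|_\infty\lesssim\theta^j+\eta^{-1.3},\qquad\text{and}\qquad\|C^j\|_w\lesssim\eta^{-1.3}\ \text{ if }j\ge k_1.
\end{equation}
Since $E^j=C^j-\bg C^{j-1}$, it follows that $\|E^j\|_\infty\lesssim1/j$ for $j\le k_1$. Together with \eqref{equ:II}, this verifies the hypotheses of Lemma \ref{lem:mult}.

\emph{Step 1: the argument of $\cH$.} Put $R^j:=\clip(jS-C^j)+C^j$. By \eqref{equ:red} and \eqref{equ:mult}, for $1\le j\le k$,
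\begin{equation}\label{equ:W}
\begin{aligned}
W^{j+1}-L&=E^j+2G^j-G^{j-1}+O_*(\gamma)\\
&=2R^j-R^{j-1}-C^j+O_*(\gamma).
\end{aligned}
\end{equation}
In particular, $\|W^{j+1}\|_\infty\lesssim\eta$.

Replacing $S$ by $\So$ changes $R^j$ by an $\eta^{-4}$-sparse matrix with entries of modulus at most $2\eta$. The scalar map $y\mapsto\clip(s-y)+y$ has derivative $\mathbf{1}\{|s-y|>\eta\}$. Take $s=j\So$ entrywise, and let $\Gamma^j$ be the average of this derivative between $c_jL$ and $C^j$. Lemma \ref{lem:avg}(2) and \eqref{equ:basic} give
\begin{equation}\label{equ:R}
R^j=p_jc_jL+\Gamma^j\odot B^j+\Theta^j,\qquad\|\Theta^j\|_d\lesssim\eta^{-3}+\eta^{-2}\theta^j\le\eta^{-1.2}b_j .
\end{equation}
For $j=0$ take $\Gamma^0=\Theta^0=0$. The matrix $\Gamma^j$ agrees with $O_{\eta/j}$ except where $j|\So|$ is within distance $\lesssim1$ of $\eta$. By Lemma \ref{lem:avg}(1), part (3) of that lemma applies to $\Gamma^j$ with $\delta\lesssim1/\eta$.

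By \eqref{equ:scalar}, \eqref{equ:W} and \eqref{equ:R}, the matrix $\Delta^j:=W^{j+1}-a_{j+1}L$ equals
\begin{equation}\label{equ:Delta}
\Delta^j=2\Gamma^j\odot B^j-\Gamma^{j-1}\odot B^{j-1}-B^j+2\Theta^j-\Theta^{j-1}+O_*(\gamma).
\end{equation}
Thus
\[
\|\Delta^j\|_s\lesssim\eta^{-1.1}b_j\le2\eta^{-1.9},\qquad\|\Delta^j\|_\infty\lesssim\eta,\qquad\|\PT\Delta^j\|_w\lesssim b_j .
\]
As $\tau\ge\eta^{-1.8}$, Lemma \ref{lem:lin}(1) applies on the whole segment from $a_{j+1}L$ to $W^{j+1}$. Hence $\rank X^{j+1}=r$. Integrating along the segment and adding Lemma \ref{lem:lin}(2) gives
\begin{equation}\label{equ:tan}
\|\PT(X^{j+1}-a_{j+1}L-\Delta^j)\|_w\lesssim\eta^{-1.45}+\eta\big(\|\Delta^j\|_s+\tau^{3/2}\big)\lesssim\eta^{-0.1}b_j .
\end{equation}

\emph{Step 2: the accumulated error.} We start with the normal component
\[
\PN B^j=\sum_{i=2}^j\bg^{\,j-i}\PN X^i .
\]
By \eqref{equ:tan} and Lemma \ref{lem:lin}(3), $\|\PN X^i\|_w\lesssim b_i^2$ for $2\le i\le k+1$. So the terms with $i\le k_1$ or $i=k+1$ contribute $\lesssim\eta^{-1.6}$ in total. For $k_1<i\le k$ we may also use \eqref{equ:II} and Lemma \ref{lem:lin}(3) with $a=1$. This gives
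\[
\|\PN X^i\|_w\lesssim\min\{\eta^{-1.3},\eta^{-0.1}/i\}^2+\gamma^{4/3}.
\]
The first terms sum to $\lesssim\eta^{-1.4}$, as one sees by splitting at $i=\eta^{1.2}$. The discounted sum of the second terms is at most $\gamma^{1/3}$. Therefore
\begin{equation}\label{equ:normal}
\|\PN B^j\|_w\lesssim\eta^{-1.4}\le\eta^{-0.1}b_j\qquad(j\le k+1).
\end{equation}

Next put $x_j:=\PT B^j$. We have $B^{j+1}-B^j=X^{j+1}-a_{j+1}L-\gamma C^j$. Insert \eqref{equ:tan} and \eqref{equ:Delta}, and then use \eqref{equ:basic}, \eqref{equ:R}, \eqref{equ:normal} and Lemma \ref{lem:avg}(3). The result is
\[
\|x_{j+1}-2p_jx_j+p_{j-1}x_{j-1}\|_w\lesssim\eta^{-0.1}b_j\qquad(1\le j\le k).
\]
Lemma \ref{lem:stab} with $g=0$ yields
\[
\|x_{k+1}\|_w\lesssim\eta^{-0.1}\big(\eta^{-0.8}k\theta^k+\eta^{-1.3}\big)\lesssim\eta^{-0.1}b_{k+1}.
\]
For the last inequality, note that $k\lesssim1$ if $\theta^k\ge\eta^{-2}$, and that $k\theta^k\lesssim\theta^{k/2}\le\eta^{-1}$ otherwise. Adding \eqref{equ:normal} proves \eqref{equ:I} for $k+1$. So \eqref{equ:C} also holds for $k+1$.

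\emph{Step 3: decay of the error.} We may assume $k+1>k_1$. Put $y_j:=\PT E^j$ for $k_1<j\le k+1$, and $y_j:=0$ for $j\le k_1$. In the first range, \eqref{equ:C} and Lemma \ref{lem:lin}(3) give
\begin{equation}\label{equ:y}
\|y_j\|_w\lesssim\eta^{-1.3},\qquad\|\PN E^j\|_w\lesssim\eta^{-1.3}\|y_j\|_w,\qquad\|E^j\|_w\le2\|y_j\|_w .
\end{equation}

Fix $k_1<j\le k$. Define entrywise
\[
\widetilde\Gamma^j:=\int_0^1\mathbf{1}\big\{|(j-1+s)S-(1-s)C^{j-1}-sC^j|>\eta\big\}\,ds,\qquad\widetilde\Theta^j:=S-\widetilde\Gamma^j\odot S .
\]
Integrating the derivative of $\clip$ along this segment gives
\begin{equation}\label{equ:dR}
R^j-R^{j-1}=\widetilde\Gamma^j\odot E^j+\widetilde\Theta^j+O_*(\gamma).
\end{equation}
Let $b\lesssim\eta^{-1.3}$ be a common bound for $\|C^{j-1}\|_\infty$ and $\|C^j\|_\infty$. An entry of $\widetilde\Theta^j$ vanishes if $(j-1)|S|>\eta+b$. Hence $\|\widetilde\Theta^j\|_\infty\lesssim\eta/j$, and $\widetilde\Theta^j=0$ for $j\ge k_*-3$.

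Consider the set $\Omega$ of positions where
\[
(\eta-b)/j\le|\So|\le(\eta+b)/(j-1).
\]
By Lemma \ref{lem:avg}(1), it is $\delta$-sparse with $\delta\lesssim\eta^{-2.3}+1/j$. Outside $\Omega\cup\supp(S-\So)$ we have
\[
\widetilde\Gamma^j=O_{\eta/j},\qquad\widetilde\Theta^j=\clip(j\So)-\clip((j-1)\So).
\]
Since $j>\eta$, Lemma \ref{lem:avg}(3) applies to $\widetilde\Gamma^j$ with $\delta\lesssim1/\eta$. The two sides of the second identity differ by $\lesssim\eta/j$ everywhere. On $\Omega\setminus\supp(S-\So)$ they also differ by at most $2b$. Indeed, setting $C^{j-1}=C^j=0$ changes the integrand of $\widetilde\Gamma^j$ only on a set of measure at most $2b/|S|$. By Lemma \ref{lem:avg}(2) and \eqref{equ:basic},
\begin{equation}\label{equ:forcing}
\|\widetilde\Theta^j\|_d\lesssim\frac{\eta^{-3}}{j}+\Big(\eta^{-2.3}+\frac1j\Big)\min\Big\{\eta^{-1.3},\frac\eta j\Big\}\lesssim\frac{\eta^{-1.3}}{j}.
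\end{equation}

Now let $k_1+2\le j\le k$ and $A:=W^{j+1}-W^j$. By \eqref{equ:W} and \eqref{equ:dR},
\[
A=2\widetilde\Gamma^j\odot E^j-\widetilde\Gamma^{j-1}\odot E^{j-1}-E^j+2\widetilde\Theta^j-\widetilde\Theta^{j-1}+O_*(\gamma).
\]
Step 1 shows that $\|W^j-L\|_s$ and $\|W^{j+1}-L\|_s$ are $\lesssim\eta^{-2.4}$. Integrating Lemma \ref{lem:lin}(1) with $a=1$ gives
\[
\|y_{j+1}-y_j-\PT A\|_w\lesssim\eta^{-2.4}\|A\|_\infty+\eta\|A\|_s .
\]
We substitute the formula for $A$ and use \eqref{equ:basic}, \eqref{equ:y}, \eqref{equ:forcing} and Lemma \ref{lem:avg}(3). This gives
\[
\|y_{j+1}-2p_jy_j+p_{j-1}y_{j-1}\|_w\lesssim\eta^{-0.1}\big(\|y_j\|_w+\|y_{j-1}\|_w\big)+\frac{\eta^{-0.2}}{j}\mathbf{1}\{j<k_*\}+O_*(\gamma).
\]
By \eqref{equ:y}, the same inequality holds for $j=k_1$ and $j=k_1+1$ whenever $j\le k$. For $j<k_1$ the left side is zero. Lemma \ref{lem:stab} and \eqref{equ:y} now give, for $m:=k+1$,
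\begin{equation}\label{equ:rate}
\begin{aligned}
\|E^m\|_w&\lesssim\eta^{-0.2}\sum_{j=1}^{\min\{m,k_*\}}\frac{\theta^{m-j}}{j}+O_*(\gamma)\\
&\lesssim\frac{\eta^{-0.2}}{m}\,\theta^{\max\{m-k_*,0\}/2}+O_*(\gamma).
\end{aligned}
\end{equation}
Here we used $1/j\le(1+m-j)/m$. For small $\gamma$ this proves \eqref{equ:II} for $k+1$ and closes the induction. No smallness requirement on $\gamma$ depends on $k$.

Claims (1) and (3) follow from Step 1 and Lemma \ref{lem:mult}. Claim (2) follows from \eqref{equ:rate} after undoing the scaling, since $\theta^{1/2}\le e^{-(1-\alpha)/8}$ and $\gamma\le\beta/\omega$.
\end{proof}

We turn to the comparison with the swapped order $2\to3\to1\to3$, in which $X$ and $Y$ exchange places in \eqref{equ:admm}. Assumption \ref{ass:main} is not needed in the rest of this section.

\begin{prop}[Boundedness for both orders]\label{pro:bound}
For all $M$, all $\rho,\beta>0$, all $\omega\in(0,\infty]$ and every starting point, both cycle orders generate bounded sequences $\{(X^k,Y^k,Z^k,\Lambda^k)\}$ on \eqref{equ:rpca}.
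\end{prop}

\begin{proof}
Let $P$ be the block among $X,Y$ that is updated first, and let $Q$ be the other. The derivation of \eqref{equ:red} applies to both orders. Let $\xi^k$ and $\zeta^k$ be the argument minus the output of the proximal maps that produce $P^k$ and $Q^k$. For $k\ge2$,
\[
\xi^k=G^k-\gamma G^{k-1}+Q^k-Q^{k-1},\qquad\zeta^k=\bg G^k-\gamma(Q^k-Q^{k-1}).
\]
Both sequences are bounded, because $\|W-\cH(W)\|\le t$ and $\|\clip(W)\|_\infty\le\eta$. Since $G^k-\gamma^2G^{k-1}=\zeta^k+\gamma\xi^k$ and $\gamma<1$, the sequence $G^k$ is bounded. Hence so are $\Lambda^k$, $Z^k$ and $P^k+Q^k$.

The formulas for the two proximal maps give
\[
\langle\xi^k,P^k\rangle+\langle\zeta^k,Q^k\rangle=\frac{\Phi(X^k)}{2\beta}+\eta\|Y^k\|_1=:J_k .
\]
Put $N^k:=(1+\gamma)Q^k+\gamma G^k$. Then $N^k-N^{k-1}=\xi^k-\zeta^k$, and
\[
\|N^k\|_F^2-\|N^{k-1}\|_F^2\le2\langle\xi^k-\zeta^k,N^k\rangle=-2(1+\gamma)J_k+O(1),
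\]
where $O(1)$ is uniform in $k$. Both $\Phi$ and $\|\cdot\|_1$ are coercive. So the right side is negative whenever $\|N^k\|_F$ exceeds a fixed constant. Therefore $N^k$ is bounded, and so are $Q^k$ and $P^k$.
\end{proof}

The order does affect the outcome. From the zero start, the block updated first returns zero, so the other block is the first to see $M$.

\begin{prop}[Trapping by the order]\label{pro:swap}
Let $\omega=\infty$ and use the zero start.
\begin{enumerate}
\item If $2n\eta<t$, then the order $1\to3\to2\to3$ gives $X^k=0$ for all $k$ and all $M$.
\item If $\sigma_n(M)>2t+9/(4\rho^2)$, then the order $2\to3\to1\to3$ gives $Y^k=0$, $\rank X^k=n$ and $\|X^k-M\|\le2\eta/3$ for all $k\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Suppose that $X^j=0$ for $j\le k$. Then $G^j=\clip(M+G^{j-1})=\clip(jM)$. The entries of $W^{k+1}=2G^k-G^{k-1}$ therefore have modulus at most $2\eta$. So $\|W^{k+1}\|\le2n\eta<t$ and $X^{k+1}=0$.

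(2) We have $Y^1=0$. Suppose that $Y^j=0$ for $j\le k$. Then $X^j=\cH(M+G^{j-1})$ and $G^j=M+G^{j-1}-X^j$, so $\|G^j\|\le t$. It follows that $\sigma_n(X^j)\ge\sigma_n(M)-2t>9/(4\rho^2)$. Hence
\[
\|G^j\|=\frac{1}{2\beta\sqrt{\sigma_n(X^j)}}\le\frac\eta3 .
\]
Thus $\|X^k-M\|=\|G^{k-1}-G^k\|\le2\eta/3$ and $Y^{k+1}=\soft(2G^k-G^{k-1})=0$.
\end{proof}

\section{Application to Gaussian test problems}\label{sec:4}

The RPCA experiments in \cite{Liu} use Gaussian factors and Gaussian outliers. For this model, with independent outlier positions, the parameters $\rho$ and $\beta$ can be chosen from $n$ alone.

\begin{cor}\label{cor:gauss}
There is an absolute constant $c>0$ with the following property. Let $L=AB^\top$, where $A,B\in\R^{n\times r}$ have independent standard Gaussian entries and $r\le n^c$. Independently, let each entry of $S$ be $N(0,s^2)$ with probability $\alpha\le1-n^{-c}$ and zero otherwise, where $s>0$ is arbitrary. Take
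\[
\beta=n^{-1.2},\qquad\rho=n^{-1.085},\qquad\omega=\infty .
\]
Then the iterates $(X^k,Y^k)$ of \eqref{equ:admm} from the zero start converge to $(L,S)$ with probability tending to one as $n\to\infty$, uniformly in $r$, $\alpha$ and $s$.
\end{cor}

\begin{proof}
With probability tending to one, the singular values of $A$ and $B$ lie in $[\sqrt n/2,2\sqrt n]$, and their entries are $O(\sqrt{\log n})$. Then $n/4\le\sigma_r\le\sigma_1\le4n$ and $\mu=O(\log n)$. Condition on such an $L$. Up to absolute constant factors, $K=n^{0.115}$ and $t/\sigma_r=n^{-0.2}$. Since
\[
1.7\cdot0.115<0.2<1.8\cdot0.115,
\]
Remark \ref{rem:ass} shows that Assumption \ref{ass:main} holds for large $n$, with $S=\So$. Now apply Theorem \ref{thm:main}.
\end{proof}

The swapped order has no such guarantee. Suppose that $M=L+sS'$ with $S'$ nonsingular. For any fixed $\rho$ and $\beta$, Proposition \ref{pro:swap}(2) applies once $s$ is large, and the swapped order never detects an outlier.

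The experiments in \cite{Liu} lie on the other side of the comparison. There $n=100$, $\rho=0.01$ and $\beta=3.11$, so $2n\eta\approx0.643$ and $t\approx0.704$. With these values and $\omega=\infty$, Proposition \ref{pro:swap}(1) shows that the order $1\to3\to2\to3$ never leaves $X=0$. This is consistent with the preference for the swapped order reported in \cite{Liu}, although the proposition does not cover the value $\omega=10^3$ used there.

\section{Conclusions}\label{sec:5}

Under Assumption \ref{ass:main}, the extended ADMM with fixed parameters recovers a low-rank matrix from the zero start with high probability, even when all but a vanishing fraction of the entries carry symmetric outliers. Recovery is exact for $\omega=\infty$ and holds up to $O(1/\omega)$ for sufficiently large $\omega$. On this model both cycle orders are always bounded, and for $\omega=\infty$ the order can decide which block keeps the data. We have not proved convergence of the whole sequence for finite $\omega$ in this regime. It also remains open whether the rank can be raised to the nearly linear range of PCP.

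\end{document}
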